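# A Short Proof of the Farsighted Collusion Theorem for Stable Marriage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Digulescu (2019) studied collusion among the boys in a marriage problem with $n$ boys, $n$ girls and strict, complete preference lists. His main theorem says that there is exactly one farsightedly stable matching, that repeated removal of "hopeless men" finds it, and that it can be computed in $O(n^2)$ time. We express his verbal assumptions as a precise definition and prove all three statements from the Gale–Shapley theorem alone. Existence and uniqueness follow from one count and one induction. For the time bound we replace the search for trading cycles, or rotations, by a single run of girl-proposing Gale–Shapley with one dummy girl, in which each boy remembers the best girl he has rejected.

## I. Introduction

The Gale–Shapley algorithm [2] gives every boy his best stable partner, but the boys can often do better by colluding. A boy may make a proposal that brings him nothing in the end and only displaces others. Digulescu [1] asked what happens if boys make exactly those proposals that improve their final outcome. We give a short proof of his answer.

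### A. Prior work

The matching in question has been found several times. Wako [3] proved that a marriage problem has a unique von Neumann–Morgenstern (vNM) stable set, and computed its boy-optimal element. Digulescu presents his results as an independent rediscovery of Wako's. Kesten [4] introduced efficiency-adjusted deferred acceptance. Bando [5] showed that the two constructions agree, using repeated removal of last proposers, and Tang and Yu [6] gave a similar simplification of Kesten's procedure. For later treatments of the vNM stable set, see Ehlers and Morrill [7] and Lucero Quevedo et al. [8].

The closest earlier results are those of Reny and of Faenza and Zhang. Reny [9] proved that there is a unique *priority-efficient* matching, and characterized it by the condition in Definition 2 below. He works with sequences of matchings generalizing those of [6]. Faenza and Zhang [10] compute Kesten's matching in linear time, by finding and eliminating rotations. Both papers treat school choice, which is more general than our setting.

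Section III is a condensed form of the approach of [5], [6] and [9]. Its counting step is that of the classical decomposition lemma [11], variants of which appear in [7] and [9].

The algorithm of Section IV is, to our knowledge, new. It borrows two ideas. Resuming proposals after breaking a marriage goes back to McVitie and Wilson [12]; see also [13]. Overwriting pointers and retracing them later, so that cycles need not be detected, comes from D. B. Wilson's spanning tree algorithm [14].

### B. Overview of this paper

**Theorem 1.** *Consider $n$ boys and $n$ girls with strict, complete preference lists, and let farsighted stability be as in Definition 2.*

1. *There is exactly one farsightedly stable matching $M^*$.*
2. *Algorithm 1, which repeatedly removes a hopeless man, returns $M^*$ whatever choices it makes. In particular, every boy does at least as well in $M^*$ as under Gale–Shapley, and a boy who is the only proposer to some girl under Gale–Shapley keeps her.*
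3. *Algorithm 2 computes $M^*$ in $O(n^2)$ time and space, which is linear in the input size.*

Section III proves parts 1 and 2, and Section IV proves part 3. Algorithm 2 replaces the linear algorithm of [1], whose pseudocode we do not analyze.

The behavioral assumptions of [1] are given in words, without a formal extensive game, so any proof must first give them a precise meaning. Section II does this. Section V shows that a second, set-valued reading, which includes Wako's, has the same boy-optimal outcome.

### C. Motivation

Most of the work in [1] goes into the time bound, which requires a seventy-line algorithm and a long argument about a depth-first search in a changing graph. The treatment in [10] is systematic, but rests on the theory of rotations. The proof below uses no rotations, trading cycles, lattices or graph search. The fast algorithm is justified by one invariant and the usual argument that deferred acceptance is stable.

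## II. Preliminaries

A *matching* $N$ is a bijection from the boys to the girls. A pair $(b,g)$ *blocks* $N$ if $b$ and $g$ each strictly prefer the other to their partners in $N$. A matching is *stable* if no pair blocks it.

### A. Assumptions

In [1] only the boys are players, and each girl simply keeps her best proposal. Two assumptions govern the boys.

**Assumption 1.** A boy cares only about the rank of his final partner.

**Assumption 2.** A boy makes a proposal exactly when doing so strictly improves his final partner.

Suppose the boys expect the game to end in $M$, and a coalition suggests $N$ instead. If every boy goes directly to his partner in $N$, the only boys who can upset the plan are those in blocking pairs. The coalition needs their cooperation and nobody else's. By the two assumptions, such a boy vetoes the plan exactly when he strictly prefers $M$. This gives the following definitions. The word "accomplice" is adapted from Huang [15].

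**Definition 1.** An *accomplice* of $N$ is a boy who belongs to a pair blocking $N$. The matching $N$ is *feasible against* $M$ if no accomplice of $N$ is worse off in $N$ than in $M$.

**Definition 2.** A matching $M$ is *farsightedly stable* if no matching feasible against $M$ gives any boy a better partner than $M$ does.

This is the strong property claimed in [1]: no feasible coalition can help even one boy, although it is free to harm boys who are not accomplices.

### B. Conventions

We write $N\preceq M$ if every boy likes $M$ at least as much as $N$.

In the Gale–Shapley algorithm, a free member of the proposing side proposes to the next person on his or her list. The recipient holds the best proposal received so far and rejects the other, if there is one. We use only the following external result.

**Gale–Shapley theorem [2].** *With either side proposing, the algorithm ends in a stable matching after at most $n^2$ proposals. If the boys propose, the outcome $\mu$ satisfies $\nu\preceq\mu$ for every stable matching $\nu$.*

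Boys propose unless we say otherwise. A boy proposes to precisely those girls whom he likes at least as much as his final partner. A boy who is the only proposer to some girl is a *hopeless man*. The last proposer is always one, since a second proposal to a girl causes a rejection and hence a further proposal.

## III. Farsighted Stable Matching

**Algorithm 1** ([1], [5], [6]). For $k=1,\dots,n$:

1. Run Gale–Shapley on the remaining boys and girls.
2. Choose any hopeless man $b_k$ of this run, and let $g_k$ be his partner.
3. Match $b_k$ to $g_k$ permanently and remove both.

Fix any execution. Let $\mu_k$ consist of the Gale–Shapley matching of round $k$ together with the pairs $(b_i,g_i)$ for $i<k$. The output is $M^*=\mu_n$. We record three facts.

**(F1)** $\mu_1\preceq\mu_2\preceq\dots\preceq\mu_n$. Indeed, the matching of round $k$ stays stable when its pair $(b_k,g_k)$ is removed, and round $k+1$ finds the boy-optimal stable matching of what remains.

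**(F2)** For $j>k$, boy $b_j$ strictly prefers $\mu_k(b_j)$ to $g_k$, because he did not propose to her in round $k$.

**(F3)** Every accomplice of $\mu_k$ is among $b_1,\dots,b_{k-1}$. Indeed, a boy $b_j$ with $j\ge k$ does not block with $g_k,\dots,g_n$, by stability in round $k$. By (F1) and (F2), he prefers $\mu_k(b_j)$ to each of $g_1,\dots,g_{k-1}$.

**Lemma 1.** *Let $N$ be a matching in which some boy is better off than in $M^*$, and let $b_k$ be the first such boy. Then some pair of $\mu_k$ blocks $N$.*

*Proof.* Suppose not. Let $S$ be the set of boys who strictly prefer $N$ to $\mu_k$. Since $\mu_k$ agrees with $M^*$ on $b_1,\dots,b_k$, the set $S$ contains $b_k$ and no earlier boy.

Take $c\in S$, put $g=N(c)$, and let $d\ne c$ be the partner of $g$ in $\mu_k$. By (F3), the pair $(c,g)$ does not block $\mu_k$, so $g$ prefers $d$ to $c$. The pair $(d,g)$ does not block $N$, so $d$ prefers $N(d)$ to $g$. Thus $d\in S$.

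By (F2), no member of $S$ prefers $g_k$ to his partner in $\mu_k$. Hence $g\neq g_k$ and $d\ne b_k$. So $c\mapsto d$ is an injection from $S$ into $S\setminus\{b_k\}$, which is impossible. ∎

*Correctness.* Suppose $N$ gives some boy a better partner than $M^*$ does. By Lemma 1, some pair $(d,\mu_k(d))$ blocks $N$. Then $d$ is an accomplice of $N$ who is worse off in $N$ than in $\mu_k$, and by (F1) worse off than in $M^*$. So $N$ is not feasible against $M^*$. Hence $M^*$ is farsightedly stable.

*Uniqueness.* Let $M$ be farsightedly stable, and suppose inductively that $M(b_i)=g_i$ for all $i<k$. By (F3), the accomplices of $\mu_k$ have the same partners in $\mu_k$ as in $M$. So $\mu_k$ is feasible against $M$, and therefore $\mu_k\preceq M$. By (F2), no boy $b_j$ with $j>k$ has $g_k$ in $M$. The earlier boys have other partners, so $M(b_k)=g_k$. By induction, $M=M^*$.

The execution was arbitrary, so every execution returns this one matching. Moreover, $\mu_1\preceq M^*$, and any hopeless man of the first round can be chosen as $b_1$. This proves parts 1 and 2 of Theorem 1. ∎

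## IV. Linear Algorithm

To find a hopeless man, it is enough to have *some* stable matching with a girl whom only her partner wants. Such a girl appears by herself if the girls propose and outnumber the boys by one, for then one of them is rejected by everybody. It remains to identify her partner.

Each boy $b$ stores the girl $h(b)$ he holds and his *runner-up* $r(b)$, the best girl he has rejected so far. Dropping a held girl for a better one counts as rejecting her. Among the remaining people, draw an arrow from each held girl to her holder, and from each boy to his runner-up, if she exists and remains. Nobody has more than one outgoing arrow, and a free girl has none.

**Algorithm 2.**

```
1  run Gale–Shapley with the girls proposing, recording h and r
2  add a dummy girl g0, ranked first by every boy, with an arbitrary list
3  g ← g0                                    (g is always the free girl)
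4  repeat n times
5      while g has not proposed to every remaining boy
6          g proposes to the best remaining boy b she has not yet tried
7          b holds the better of g and h(b); g ← the other; update r(b)
8      follow the arrows from g0 to g; let b be the last boy passed
9      match b to g permanently; remove both; g ← h(b)
```

Proposals made in line 1 count as already made and are never repeated.

*Correctness.* From line 3 on, each remaining boy holds the best girl who has ever proposed to him, and exactly one remaining girl is free. The next lemma shows that line 8 can be carried out.

**Lemma 2.** *After line 3, and after every execution of line 7 or line 9, the arrows lead from $g_0$ to the free girl.*

*Proof.* Initially the free girl is $g_0$ herself. There are three kinds of step.

- *Boy $b$ rejects the proposer $g$.* Only the arrow from $b$ can change, and if it does, it now points to $g$. So the arrows still lead from $g_0$ to $g$.
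- *Boy $b$ accepts $g$ and drops $g'$.* Now $g\to b\to g'$, with $g'$ free, and nobody else's arrow has changed. The old path is intact until it first meets one of these three people, and from there the arrows lead to $g'$.
- *Line 9 removes $b$ and $g$.* The old path ended with $h(b)\to b\to g$. It now ends at $h(b)$, who is free. ∎

**Lemma 3.** *In each round, the boy $b$ found in line 8 is the only proposer to $g$ when boy-proposing Gale–Shapley is run on the remaining boys and the remaining girls other than $g_0$.*

*Proof.* When line 8 is reached, every remaining boy has rejected $g$. Nobody rejects $g_0$, so $g\ne g_0$ and the path contains a boy.

Give each boy on the path his runner-up, and give each other remaining boy the girl he holds. This shifts the girls along the path, leaving out $g_0$ and taking in $g$. The result is a matching $\nu$ of the remaining boys and real girls, with $\nu(b)=g$. By construction,

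$$\text{each remaining boy } c \text{ likes } \nu(c) \text{ at least as much as every girl he has rejected.}\tag{$*$}$$

Each girl has proposed to her partner in $\nu$. So every remaining boy whom she prefers to that partner has rejected her, and by $(*)$ does not block with her. Hence $\nu$ is stable.

Let $c\ne b$ be a remaining boy. He has rejected $g$, so by $(*)$ he strictly prefers $\nu(c)$ to $g$. His Gale–Shapley partner is at least as good as $\nu(c)$, so he never proposes to $g$. She does end up matched, so her only proposer is $b$. ∎

By Lemma 3, the pairs removed by Algorithm 2 form an execution of Algorithm 1. Its output is therefore $M^*$.

*Complexity Analysis.* Each of the $n+1$ girls goes down her list at most once, skipping removed boys. A table of ranks, built in $O(n^2)$ time and space, makes each proposal cost $O(1)$. The path in line 8 repeats no person, since it ends at a girl with no outgoing arrow. It therefore has at most $2n$ arrows, and it is followed $n$ times. Total time and space are $O(n^2)$. This completes the proof of Theorem 1. ∎

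**Example.** Take boys $a,b,c$ and girls $x,y,z$, with lists written best first.

| Boy | List | Girl | List |
|---|---|---|---|
| $a$ | $x,y,z$ | $x$ | $b,c,a$ |
| $b$ | $y,x,z$ | $y$ | $a,b,c$ |
| $c$ | $x,z,y$ | $z$ | $c,a,b$ |

Line 1 gives $ay,\ bx,\ cz$, the only stable matching. Let $g_0$ have the list $a,b,c$.

1. Girl $g_0$ displaces $y$, who displaces $x$, who displaces $z$, who is rejected by everybody. The path is $g_0\to a\to y\to b\to x\to c\to z$, so $cz$ is fixed.
2. Girl $x$ is now free and proposes to $a$. He rejects her, but she becomes his runner-up. The path is $g_0\to a\to x$, so $ax$ is fixed.
3. Girl $g_0$ moves to $b$ and displaces $y$, so $by$ is fixed.

Boys $a$ and $b$ have traded partners, although the algorithm never looked for a cycle.

## V. The Same Matching Is Optimal When Several Outcomes Are Anticipated

Definition 2 has the boys expect a single final outcome. One can instead let them anticipate a set $F$ of possible final outcomes. The two directions of Assumption 2 then suggest the following conditions.

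- **(A)** No pair of a matching in $F$ blocks a matching in $F$. That is, play does not stop while a boy would be accepted by a better girl whom he can keep.
- **(B)** Every matching outside $F$ has an accomplice who is strictly better off in some matching in $F$. That is, a matching is upset only by a boy who stands to gain.

A vNM stable set, as in [3], is a set satisfying (A) such that every matching outside it is blocked by a pair of one of its members. It therefore satisfies (B). Reny's admissible sets [16] also satisfy both conditions.

**Theorem 2.** *In the setting of Theorem 1, sets satisfying (A) and (B) exist. Every such set $F$ contains $M^*$, and $N\preceq M^*$ for all $N\in F$.*

*Proof.* Suppose inductively that no member of $F$ gives any of $b_1,\dots,b_{k-1}$ a better partner than $M^*$ does. By (F3) and (B), $\mu_k\in F$. By (A) and Lemma 1, no member of $F$ gives $b_k$ a better partner either. At $k=n$ we obtain both $M^*\in F$ and its optimality.

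For existence, let $F$ consist of the matchings feasible against $M^*$. Then $M^*\in F$, which gives (B). If a pair $(b,N'(b))$ of some $N'\in F$ blocked some $N\in F$, then $b$ would be an accomplice of $N$ who strictly prefers $N'$ to $N$. Since $N'\preceq M^*$ by Theorem 1, he would strictly prefer $M^*$ to $N$, contradicting $N\in F$. So (A) holds. ∎

Thus every boy finds $M^*$ best in any such set. If the boys may jointly abandon their partners and start again, as they may in [1], none of them objects to replacing another member of $F$ by $M^*$. Wako's further theorem, that the vNM stable set itself exists and is unique, is neither used nor reproved here.

## VI. Conclusion

For strict, complete lists and equally many boys and girls, and with the assumptions of [1] read as in Definition 2, the farsighted collusion theorem needs only a counting lemma, an induction and a path invariant. The collusive outcome costs little more than one run of Gale–Shapley: add a dummy girl, let the girls keep proposing, and retrace one path whenever a girl runs out of boys.

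## References

[1] M.-A. Digulescu, "Farsighted collusion in stable marriage problem," arXiv:1905.11064, 2019.

[2] D. Gale and L. S. Shapley, "College admissions and the stability of marriage," *Amer. Math. Monthly*, vol. 69, pp. 9–15, 1962.

[3] J. Wako, "A polynomial-time algorithm to find von Neumann–Morgenstern stable matchings in marriage games," *Algorithmica*, vol. 58, pp. 188–220, 2010.

[4] O. Kesten, "School choice with consent," *Quart. J. Econ.*, vol. 125, pp. 1297–1348, 2010.

[5] K. Bando, "On the existence of a strictly strong Nash equilibrium under the student-optimal deferred acceptance algorithm," *Games Econ. Behav.*, vol. 87, pp. 269–287, 2014.

[6] Q. Tang and J. Yu, "A new perspective on Kesten's school choice with consent idea," *J. Econ. Theory*, vol. 154, pp. 543–561, 2014.

[7] L. Ehlers and T. Morrill, "(Il)legal assignments in school choice," *Rev. Econ. Stud.*, vol. 87, pp. 1837–1875, 2020.

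[8] M. Lucero Quevedo, P. Manasero, P. Neme and J. Oviedo, "A characterization of the von Neumann–Morgenstern stable set in matching markets," arXiv:2607.00869, 2026.

[9] P. J. Reny, "Efficient matching in the school choice problem," *Amer. Econ. Rev.*, vol. 112, pp. 2025–2043, 2022.

[10] Y. Faenza and X. Zhang, "Legal assignments and fast EADAM with consent via classical theory of stable matchings," *Oper. Res.*, vol. 70, 2022; arXiv:1809.08506.

[11] A. E. Roth and M. Sotomayor, *Two-Sided Matching*. Cambridge University Press, 1990.

[12] D. G. McVitie and L. B. Wilson, "The stable marriage problem," *Commun. ACM*, vol. 14, pp. 486–490, 1971.

[13] L. Cai and C. Thomas, "Representing all stable matchings by walking a maximal chain," arXiv:1910.04401, 2019.

[14] D. B. Wilson, "Generating random spanning trees more quickly than the cover time," in *Proc. STOC*, 1996, pp. 296–303.

[15] C.-C. Huang, "Cheating by men in the Gale–Shapley stable matching algorithm," in *Proc. ESA*, 2006, pp. 418–431.

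[16] P. J. Reny, abstract of a talk at the Ulric B. and Evelyn L. Bray Social Sciences Seminar, California Institute of Technology.
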